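# Inversion of spatial ranks and the independence property of sign and rank shape estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of a distribution is retained by its spatial ranks in dimension two or more, and what this means for the independence property of shape estimators. A distribution that is not concentrated on a line and has a finite moment of order $1/2$ is shown to be determined, up to a shift and a positive scalar factor, by the distribution of its spatial rank. A noncollinear sample is recovered in the same sense from its ranks by a convex program. The inversion is stable, with a constant that depends only on a measure of noncollinearity. For independent components with positive continuous densities, we then find all polynomial relations among the moments of the ranks and of the signs of pairwise differences. It follows that an orthogonally equivariant continuous matrix function of finitely many rank moments is diagonal at all these distributions only if it is a multiple of the identity at each of them. Finally, the $k$-step rank shape estimator fails to inherit the independence property from its initial estimator for every $k\ge1$. This answers a question of Taskinen, Sirkiä and Oja (2010).

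*Key words:* Characterization, independence property, maximal invariant, shape matrix, spatial rank, spatial sign

## 1. Introduction and some notations

A $p$-variate random vector $x$ follows the independent component model if $x=As+b$, where $A$ is nonsingular and $s$ has independent components. We assume $p\ge2$ unless otherwise stated. Independent copies of $x$, or observations, are denoted by $x_1,x_2,\dots$, and the components of $x$ by $x^{(1)},\dots,x^{(p)}$. Equality in distribution is written as $\sim$.

A shape functional $V(x)$ is a positive definite symmetric matrix with $Tr(V(x))=p$ that depends only on the distribution of $x$ and satisfies

$$V(Ax+b)\propto AV(x)A^T \tag{1}$$

for all nonsingular $A$ and all $b$. A matrix functional has the *independence property* if it is diagonal whenever the components of $x$ are independent. Two shape functionals $V$ and $W$ with this property solve the independent component problem, provided that $V^{-1}W$ has distinct eigenvalues (Oja et al., 2006; Tyler et al., 2009). Most robust scatter functionals lack the property (Nordhausen and Tyler, 2015).

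The spatial sign is $S(z)=z/\|z\|$, with $S(0)=0$, and the spatial rank function of the distribution $F$ of $x$ is

$$R_F(z)=E[S(z-x)]$$

(Möttönen and Oja, 1995; Chaudhuri, 1996). We call the distribution of $R_F(x)$ the *rank distribution* of $F$. It has mean zero and does not change when $x$ is replaced by $cx+b$ with a scalar $c>0$.

Dümbgen (1998) based a shape estimator on the signs $S(x_i-x_j)$, and Oja and Randles (2004) based one on the ranks. Taskinen et al. (2010) introduced $k$-step versions of both and found their efficiencies at normal and $t$ distributions to be nearly equal. They proved that the sign version inherits the independence property from its starting value, and they left the same question for the rank version open. Their proof uses the fact that differencing makes independent components symmetric. One may hope that ranking does the same, because for $p=1$ the rank of every continuous variable is uniform on $(-1,1)$.

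We show that the situation is the opposite for $p\ge2$. If $F$ is not concentrated on a line and has a moment of order $1/2$, its rank distribution determines it up to location and scale. It was known that spatial ranks are not distribution-free (see Hallin et al., 2021). It was also known that the *function* $R_F$ determines $F$ (Koltchinskii, 1997; Konen, 2022). In that result one is told which point of $\mathbb R^p$ has which rank, whereas here only the ranks are given. We also show that the symmetry of the differences is the only polynomial restriction that independence puts on sign and rank moments, and we answer the open question in the negative.

Section 2 treats the inversion of rank distributions, and Section 3 the inversion of sample ranks. The independence property is studied in Section 4, and Section 5 contains some final remarks. The proofs are collected in the Appendix.

## 2. Inversion of the rank distribution

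The first result is a uniqueness and continuity theorem for spatial ranks.

**Theorem 1.** *Assume that the distribution $F$ of $x$ is not concentrated on a line and that $E\|x\|^{1/2}<\infty$.*

*(i) Let $y$ be any random $p$-vector, with distribution $G$. Then $R_G(y)\sim R_F(x)$ if and only if $y\sim cx+b$ for some $c>0$ and $b\in\mathbb R^p$.*

*(ii) Let $y_n$ be any random $p$-vectors, with distributions $G_n$. If $R_{G_n}(y_n)\to R_F(x)$ in distribution, then $c_ny_n+b_n\to x$ in distribution for some $c_n>0$ and $b_n\in\mathbb R^p$.*

Nothing is assumed about $G$ or $G_n$, and $F$ may have atoms. The moment condition holds, for example, at the multivariate Cauchy distribution. The condition on lines cannot be dropped, since all continuous distributions on a given line have the same rank distribution.

The idea is easily seen when $E\|x\|<\infty$. Couple $x$ and $y$ so that $R_F(x)=R_G(y)$. Then

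$$E\|x_1-x_2\|=2E[x^TR_F(x)]=2E[x^TR_G(y)]=E[(x_1-x_2)^TS(y_1-y_2)].$$

Equality holds in the Cauchy–Schwarz inequality, so $y_1-y_2$ has the direction of $x_1-x_2$ whenever the latter is nonzero. The first equality above is the familiar trace identity for the Gini covariance matrix (Dang et al., 2016). That the pairwise directions fix a noncollinear configuration is a basic fact about parallel redrawings (Whiteley, 1996).

Under the assumptions of Theorem 1, the ranks therefore identify every parameter that is invariant under shifts and scalar rescaling. In particular, ranking creates no symmetry.

**Corollary 1.** *Let $F$ satisfy the assumptions of Theorem 1, and let $\mu$ be its spatial median. For every orthogonal matrix $O$,*

$$OR_F(x)\sim R_F(x)\quad\text{if and only if}\quad O(x-\mu)\sim x-\mu .$$

Thus the ranks of the standardized vector $V^{-1/2}x$ are spherical exactly when $x$ is elliptical with shape $V$. If $x$ has independent components, its rank distribution is invariant under a sign change of the $k$-th coordinate exactly when $x^{(k)}$ is symmetric about some point.

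## 3. Inversion of the sample ranks

The ranks of the data points $x_1,\dots,x_n$ are $R_i=ave_j\,S(x_i-x_j)$. In all averages, each index runs from $1$ to $n$. Let $\Sigma$ be the sample covariance matrix with divisor $n$, let $D=\max_{i,j}\|x_i-x_j\|$, and write

$$\kappa=\frac{Tr(\Sigma)^2-Tr(\Sigma^2)}{D^4}.$$

Then $\kappa\le1$, and $\kappa>0$ exactly when the data are not collinear.

**Theorem 2.** *Assume that $x_1,\dots,x_n$ do not lie on one line.*

*(i) The solutions of the convex program*

$$\text{minimize }\sum_{i<j}\|y_i-y_j\|\quad\text{subject to}\quad\sum_iy_i^TR_i=1 \tag{2}$$

*are exactly the configurations $y_i=c_0x_i+b$, where $c_0=(\sum_ix_i^TR_i)^{-1}>0$ and $b\in\mathbb R^p$.*

*(ii) If $y_1,\dots,y_n$ are any points, with ranks $R'_1,\dots,R'_n$, then*

$$\min_{c\ge0,\;b}\ ave_i\|y_i-cx_i-b\|\ \le\ \frac{784}{\kappa^2}\;\max_i\|R_i-R_i'\|\;\cdot\;ave_{i,j}\|y_i-y_j\| .$$

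On noncollinear samples, the ranks are thus a maximal invariant under shifts and positive scalar rescaling. Every affine equivariant shape estimate, including the normalized sample covariance matrix, is a function of them.

The bound in (ii) depends on $n$ and $p$ only through $\kappa$. For example, the $2^p$ vertices of a cube have $\kappa=(p-1)/(16p)\ge1/32$ in every dimension. We have not tried to optimize the numerical constant.

Convex programs that recover points from individually observed pairwise directions are known in computer vision (Hand et al., 2018). Program (2) uses only the $n$ averages of these directions. Its objective is also the penalty in sum-of-norms clustering, where a related duality is used (Dunlap and Mourrat, 2024).

## 4. The independence property

Fix an even integer $d\ge2$. For a distribution $F$ without atoms, collect the sign and rank moments, in multi-index notation, into the vectors

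$$\sigma(F)=\big(E[S(x_1-x_2)^\alpha]\big)_{|\alpha|=d},\qquad \rho(F)=\big(E[R_F(x)^\alpha]\big)_{2\le|\alpha|\le d}\in\mathbb R^N .$$

Sign moments of odd order vanish, and those of lower even order are linear functions of $\sigma(F)$. Hence $(\sigma(F),\rho(F))$ determines all sign and rank moments up to order $d$.

Let $\mathcal F$ be the class of distributions whose components are independent and have positive continuous densities, and put

$$\mathcal M=\{(\sigma(F),\rho(F)):F\in\mathcal F\}.$$

For $F\in\mathcal F$, the components of $x_1-x_2$ are independent and symmetric. Therefore $\sigma_\alpha(F)=0$ whenever $\alpha$ has an odd entry. The identity $E\|S(x_1-x_2)\|^d=1$ gives one more linear equation for $\sigma(F)$. Let $\mathcal S$ be the affine space defined by these equations. The next theorem shows that there are no further relations.

**Theorem 3.** *For every $p\ge2$ and every even $d\ge2$, each point of $\mathcal M$ is a limit of interior points of $\mathcal M$ relative to $\mathcal S\times\mathbb R^N$. In particular, a polynomial vanishes on $\mathcal M$ if and only if it vanishes on $\mathcal S\times\mathbb R^N$.*

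This characterizes the independence property on $\mathcal F$ for matrices built from such moments. A matrix functional $C$ is called orthogonally equivariant if $C(Ox)=OC(x)O^T$ for all orthogonal $O$.

**Corollary 2.** *(i) Let $H$ be a matrix-valued real analytic function on a connected, relatively open subset of $\mathcal S\times\mathbb R^N$ that contains $\mathcal M$. Then $H(\sigma(F),\rho(F))$ is diagonal for all $F\in\mathcal F$ if and only if $H$ is diagonal on its whole domain.*

*(ii) Let $C=H(\rho(F))$ be an orthogonally equivariant symmetric matrix functional, with $H$ continuous. If $C$ is diagonal at every $F\in\mathcal F$, then it is a multiple of $I_p$ at every $F\in\mathcal F$, and hence at every nonsingular normal distribution.*

By (i), a polynomial in sign and rank moments has the property only if it stays diagonal when the rank moments are replaced by arbitrary numbers. For example, write $r=R_F(x)$ and let $J$ be any nonzero polynomial. Then neither

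$$E[J(\|r\|^2)\,rr^T]\qquad\text{nor}\qquad E[J(\|r_1-r_2\|^2)(r_1-r_2)(r_1-r_2)^T]$$

has the independence property. Differencing after ranking therefore does not help.

We turn to the affine equivariant estimators. Write $\|z\|_V=(z^TV^{-1}z)^{1/2}$ and

$$M_F(V)=E\left[\frac{(x_1-x_2)(x_1-x_3)^T}{\|x_1-x_2\|_V\,\|x_1-x_3\|_V}\right]. \tag{3}$$

Starting from a shape functional $V_0$, the $k$-step rank functional of Taskinen et al. (2010) is defined by $V_k\propto M_F(V_{k-1})$ and $Tr(V_k)=p$. The functional of Oja and Randles (2004) solves $M_F(V)\propto V$.

**Theorem 4.** *For every $p\ge2$, there is a distribution $F$ with independent and identically distributed components, each a mixture of three normal distributions, that has the following properties.*

*(i) If the shape functional $V_0$ is diagonal at $F$, then $V_k$ is not diagonal at $F$ for any $k\ge1$. Moreover, $V_k$ converges to a nondiagonal matrix.*

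*(ii) No shape functional that solves $M_F(V)\propto V$ is diagonal at $F$.*

The simplest instance of the effect is discrete. For two independent Bernoulli($q$) components, the covariance of the two rank coordinates is

$$q^2(1-q)^2(1-2q)^2\,(1-2^{-1/2})^2 .$$

For $0<q<1$, this vanishes only in the symmetric case.

## 5. Conclusions

In dimension two or more, spatial ranking of noncollinear data removes the location and the scale and nothing else. The same holds for distributions that are not concentrated on a line and have a moment of order $1/2$. The loss of information in a spatial rank procedure therefore comes from the way the ranks are summarized.

The sign and rank shape estimators behave similarly at the elliptical models studied by Taskinen et al. (2010), but only the sign estimators inherit the independence property. By Corollary 2, no nontrivial orthogonally equivariant matrix with this property is obtained by continuously combining finitely many rank moments.

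Two questions are not settled here. We do not know whether the moment condition in Theorem 1 can be removed; it is used only for the last term of (5). Also, Theorem 3 concerns moments, and it does not cover arbitrary nonpolynomial score functions.

## References

Chaudhuri, P., 1996. On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.*, 91, 862–872.

Dang, X., Sang, H. and Weatherall, L., 2016. Gini covariance matrix and its affine equivariant version. arXiv:1610.07925.

Dümbgen, L., 1998. On Tyler's M-functional of scatter in high dimension. *Ann. Inst. Statist. Math.*, 50, 471–491.

Dunlap, A. and Mourrat, J.-C., 2024. Sum-of-norms clustering does not separate nearby balls. *J. Mach. Learn. Res.*, 25.

Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C., 2021. Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.*, 49, 1139–1165.

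Halmos, P.R., 1946. The theory of unbiased estimation. *Ann. Math. Statist.*, 17, 34–43.

Hand, P., Lee, C. and Voroninski, V., 2018. ShapeFit: exact location recovery from corrupted pairwise directions. *Comm. Pure Appl. Math.*, 71, 3–50.

Koltchinskii, V.I., 1997. M-estimation, convexity and quantiles. *Ann. Statist.*, 25, 435–477.

Konen, D., 2022. PDE characterisation of geometric distribution functions and quantiles. arXiv:2208.11551.

Lang, S., 2002. *Algebra*, revised 3rd ed. Springer, New York.

Milasevic, P. and Ducharme, G.R., 1987. Uniqueness of the spatial median. *Ann. Statist.*, 15, 1332–1333.

Möttönen, J. and Oja, H., 1995. Multivariate spatial sign and rank methods. *J. Nonparametr. Statist.*, 5, 201–213.

Nordhausen, K. and Tyler, D.E., 2015. A cautionary note on robust covariance plug-in methods. *Biometrika*, 102, 573–588.

Oja, H. and Randles, R.H., 2004. Multivariate nonparametric tests. *Statist. Sci.*, 19, 598–605.

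Oja, H., Sirkiä, S. and Eriksson, J., 2006. Scatter matrices and independent component analysis. *Austrian J. Statist.*, 35, 175–189.

Taskinen, S., Sirkiä, S. and Oja, H., 2010. $k$-step shape estimators based on spatial signs and ranks. *J. Statist. Plann. Inference*, 140, 3376–3388.

Tyler, D.E., Critchley, F., Dümbgen, L. and Oja, H., 2009. Invariant co-ordinate selection. *J. Royal Statist. Soc. B*, 71, 549–592.

Whiteley, W., 1996. Some matroids from discrete applied geometry. *Contemp. Math.*, 197, 171–311.

## Appendix: Proofs of the results

For a unit vector $u$ and $\|v\|\le1$, we have $\|u-v\|^2\le2-2u^Tv$. Hence, for all $z,z'\in\mathbb R^p$,

$$z^T\big(S(z)-S(z')\big)\ge\tfrac12\|z\|\,\|S(z)-S(z')\|^2 . \tag{4}$$

**PROOF OF THEOREM 1.** We begin with (ii). Apply Skorokhod's representation theorem to the ranks, and then draw $x$ and the $y_n$ from their conditional distributions given their ranks. This realizes all the variables on one probability space $\Omega$, with $R_{G_n}(y_n)\to R_F(x)$ almost surely.

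Let primes denote an independent copy, and put $\delta_n=S(x-x')-S(y_n-y_n')$. This vector changes sign when the copies are exchanged, and

$$E[\delta_n\mid x,y_n]=R_F(x)-R_{G_n}(y_n).$$

Let $\chi$ and $\chi'$ be the indicators of $\|x\|\le t$ and $\|x'\|\le t$. Then

$$E\big[\chi\,x^T(R_F(x)-R_{G_n}(y_n))\big]=\tfrac12E[\chi\chi'(x-x')^T\delta_n]+E[\chi(1-\chi')\,x^T\delta_n].$$

For fixed $t$, the left side tends to zero by bounded convergence. Using (4) and $\|\delta_n\|\le2$, we get

$$\limsup_n\ \tfrac14E\big[\chi\chi'\|x-x'\|\,\|\delta_n\|^2\big]\le2\Pr(\|x\|>t)\,E[\chi\|x\|]. \tag{5}$$

The right side is at most $2t^{1/2}\Pr(\|x\|>t)\,E\|x\|^{1/2}$, which tends to zero as $t\to\infty$. The left side is nondecreasing in $t$, so it vanishes for every $t$. Thus $\delta_n\to0$ in probability on $\{x\ne x'\}$. Every subsequence has a further subsequence along which this convergence is almost sure, and we work along it.

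Three independent copies of $x$ are noncollinear with positive probability. By Fubini's theorem, we can therefore choose $\omega_1,\omega_2,\omega_3\in\Omega$ such that

- the points $a_i=x(\omega_i)$ are noncollinear;
- $\delta_n(\omega_i,\omega_j)\to0$ for $i\ne j$;
- $\delta_n(\omega,\omega_i)\to0$ for almost every $\omega$ with $x(\omega)\ne a_i$.

For large $n$ we have $y_n(\omega_1)\ne y_n(\omega_2)$. Choose $c_n>0$ and $b_n$ so that $z_n=c_ny_n+b_n$ satisfies $z_n(\omega_1)=a_1$ and $\|z_n(\omega_2)-a_1\|=\|a_2-a_1\|$. Then $z_n(\omega_2)\to a_2$.

Suppose that $z_n(\omega_i)\to a_i$ and $z_n(\omega_j)\to a_j$. Let $x(\omega)$ be off the line through $a_i$ and $a_j$, with $\delta_n(\omega,\omega_i)\to0$ and $\delta_n(\omega,\omega_j)\to0$. Write

$$z_n(\omega)=z_n(\omega_i)+s_nu_n=z_n(\omega_j)+t_nv_n,$$

where $u_n$ and $v_n$ are the spatial signs of the corresponding differences. They converge to the linearly independent vectors $S(x(\omega)-a_i)$ and $S(x(\omega)-a_j)$. Hence $(s_n,t_n)$ converges to the unique solution of the limiting linear equation, and $z_n(\omega)\to x(\omega)$.

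This gives first $z_n(\omega_3)\to a_3$. No point lies on all three lines determined by $a_1,a_2,a_3$, so it then gives $z_n\to x$ almost surely.

Consider the infimum, over $c>0$ and $b$, of the Prokhorov distance between $F$ and the distribution of $cy_n+b$. We have shown that every subsequence has a further subsequence along which this infimum tends to zero. It therefore tends to zero, and (ii) follows.

For (i), couple $x$ and $y$ so that their ranks are equal, and apply the argument to the constant sequence $y_n=y$. Now $c_n$ and $b_n$ do not depend on $n$, so $x=c_1y+b_1$ almost surely. The converse is immediate. ∎

**PROOF OF COROLLARY 1.** The rank of $Ox$ in its own distribution is $OR_F(x)$, which gives sufficiency. If $OR_F(x)\sim R_F(x)$, then $Ox\sim cx+b$ by Theorem 1. Thus $\|x_1-x_2\|\sim c\|x_1-x_2\|$, and $c=1$ because this variable is not almost surely zero.

The spatial median of a distribution that is not concentrated on a line is unique (Milasevic and Ducharme, 1987). Its equivariance gives $O\mu=\mu+b$, and hence $O(x-\mu)\sim x-\mu$. ∎

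**PROOF OF THEOREM 2.** We may rescale the $x_i$ so that $D=1$. Let $\Pi_{ij}$ be the orthogonal projection onto the orthogonal complement of $x_i-x_j$, so that $\Pi_{ij}=I_p$ if $x_i=x_j$. For arbitrary $y_1,\dots,y_n$, put

$$e_{ij}=\|\Pi_{ij}(y_i-y_j)\|,\qquad\bar e=ave\,e_{ij},\qquad w_i=y_i-cx_i-b,\qquad m=\min_{c\in\mathbb R,\,b}ave\|w_i\| .$$

We first prove that

$$3\kappa m\le14\,\bar e. \tag{6}$$

Let $A_{ijk}=\|(x_i-x_k)\wedge(x_j-x_k)\|\le1$ be twice the area of the triangle $x_ix_jx_k$. If $A_{ijk}>0$, it is at most the sine of the angle at $x_k$. The sine of the angle between two lines satisfies the triangle inequality, so $A_{ijk}\|v\|\le\|\Pi_{ik}v\|+\|\Pi_{jk}v\|$ for every $v$. Since $\|\Pi_{ik}(w_i-w_k)\|=e_{ik}$, we obtain, for all $c$ and $b$,

$$A_{ijk}\|w_k\|\le e_{ik}+e_{jk}+\|w_i\|+\|w_j\| . \tag{7}$$

Fix a triple with $A=A_{ijk}>0$, and choose $c$ and $b$ so that $w_i=0$ and $\|w_j\|=e_{ij}$. By (7),

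$$A\,(\|w_i\|+\|w_j\|+\|w_k\|)\le2e_{ij}+e_{ik}+e_{jk}.$$

A face of a tetrahedron has area at most the sum of the other three, so $A\le A_{ijl}+A_{ikl}+A_{jkl}$ for every $l$. Applying (7) to these three triples gives

$$A^2\|w_l\|\le2(e_{il}+e_{jl}+e_{kl})+2(2e_{ij}+e_{ik}+e_{jk}).$$

After averaging over $l$, the left side is at least $A_{ijk}^2m$. The resulting inequality is trivial when $A_{ijk}=0$. Averaging over $i,j,k$ thus yields $m\cdot ave\,A_{ijk}^2\le14\bar e$.

For centered data, the cross terms in $A_{ijk}^2=\|x_i\wedge x_j+x_j\wedge x_k+x_k\wedge x_i\|^2$ average to zero. Hence $ave\,A_{ijk}^2=3\,ave\|x_i\wedge x_j\|^2=3\kappa$, and (6) is proved.

*Part (i).* We have

$$n\sum_iy_i^TR_i=\sum_{i<j}(y_i-y_j)^TS(x_i-x_j)\le\sum_{i<j}\|y_i-y_j\|,$$

with equality for $y_i=c_0x_i+b$. Conversely, equality forces all $e_{ij}=0$. Then $y_i=cx_i+b$ by (6), and the constraint gives $c=c_0$ because $\sum_iR_i=0$.

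*Part (ii).* Denote the minimum in the statement by $m_+$. Write $\varepsilon=\max_i\|R_i-R'_i\|$, $L=ave\|y_i-y_j\|$ and $L_x=ave\|x_i-x_j\|$. Taking $c=0$ and $b=\bar y$ shows that $m_+\le L$, so we may assume $\varepsilon\le1/2$.

We claim that $m_+\le3m$. This is clear if $m$ is attained with $c\ge0$. If it is attained with $c<0$, then

$$L=2\,ave\,(y_i-\bar y)^TR_i'\le2\,ave\,y_i^TR_i+2\varepsilon L\le2m+cL_x+L .$$

Hence $|c|L_x\le2m$, and $m_+\le m+|c|\,ave\|x_i-\bar x\|\le3m$. Together with (6), this gives $\kappa m_+\le14\bar e$.

Now let $c\ge0$ and $b$ attain $m_+$, and put $\delta_{ij}=S(y_i-y_j)-S(x_i-x_j)$. Two applications of (4) give

$$\varepsilon m_+\ge ave\,w_i^T(R'_i-R_i)=\tfrac12\,ave\,(w_i-w_j)^T\delta_{ij}\ge\tfrac14\,ave\,\|y_i-y_j\|\,\|\delta_{ij}\|^2 .$$

Since $e_{ij}\le\|y_i-y_j\|\,\|\delta_{ij}\|$, the Cauchy–Schwarz inequality yields $\bar e^2\le4L\varepsilon m_+$. Therefore $\kappa^2m_+^2\le784\,L\varepsilon m_+$, which proves (ii). ∎

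**PROOF OF THEOREM 3.** Let $Q$ be a polynomial that vanishes on $\mathcal M$. Steps 1–4 show that $Q$ vanishes on $\mathcal S\times\mathbb R^N$. Step 5 derives the statement on interior points.

*Step 1: a pointwise identity.* A rank moment can be written as

$$\rho_\alpha(F)=E\prod_{l=1}^{|\alpha|}S(x_0-x_l)^{(k_l)},$$

where $k$ occurs $\alpha_k$ times among the $k_l$. Use separate copies of $x$ for the separate factors of each monomial of $Q$. Then $Q(\sigma(F),\rho(F))=E[h(X)]$, where $X=(x_1,\dots,x_m)$ is a $p\times m$ matrix and $h$ is a polynomial in the signs $S(x_i-x_j)$. In each term of $h$, a pair of columns that comes from a sign moment occurs with the even degree $d$. A pair that comes from a rank moment, called a *rank pair*, occurs with degree one.

For a $p$-tuple $\pi$ of permutations, let $\pi X$ be obtained by permuting each row of $X$ separately. We use polarization, as in Halmos (1946). Fix $X$ with distinct entries in each row, and take the marginal distributions $\sum_i\theta_{ki}N(X_{ki},\tau^2)$, $k=1,\dots,p$.

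The mean of $h$ is a polynomial in $\theta$ that is homogeneous of degree $m$ in each row of $\theta$. It vanishes when the rows are probability vectors, so it vanishes identically. Taking the coefficient of $\prod_{k,i}\theta_{ki}$ and letting $\tau\to0$ gives

$$\sum_\pi h(\pi X)=0 . \tag{8}$$

*Step 2: changing the square roots.* A *box* $B$ is a choice of an unordered pair $\{i_k,j_k\}$ of distinct column indices for each row $k$. Put

$$q_B=\sum_k(X_{ki_k}-X_{kj_k})^2 .$$

Every denominator in (8) is a product of factors $\sqrt{q_B}$. The form $q_B$ is positive semidefinite of rank $p\ge2$, so it is irreducible over $\mathbb R$. Different boxes give nonproportional forms. Hence no nonempty product of distinct $q_B$ is a square in the field $\mathbb R(X)$ of rational functions.

We use the following case of Kummer theory (Lang, 2002, Chapter VI, §8). If no nonempty subproduct of $a_1,\dots,a_s$ is a square in a field of characteristic zero, then the $2^s$ subproducts of $\sqrt{a_1},\dots,\sqrt{a_s}$ are linearly independent over that field. Group the terms of (8) according to the set of boxes that occur with odd degree. The rational coefficient of each group must vanish. So (8) remains true when each $\sqrt{q_B}$ is multiplied by an arbitrary sign $\epsilon_B$.

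Call a bounded measurable function $w(x,x')$ *admissible* if it is unchanged when $x^{(k)}$ and $x'^{(k)}$ are exchanged, for each $k$. For fixed $X$, the value of $w$ at two columns of $\pi X$ depends only on their box $B$; denote it by $w_B$.

If $|w|\le1$, choose the $\epsilon_B$ independently at random with means $w_B$. Different pairs in one term have different boxes. Averaging over the signs therefore gives $\sum_\pi h_w(\pi X)=0$, where $h_w$ is obtained from $h$ by multiplying the spatial sign of every rank pair by $w$.

Now let the columns of $X$ be a sample from $F\in\mathcal F$. Then $\pi X\sim X$, so $E[h_w(X)]=0$. Write $\mathrm{mom}(v)=(E[v^\alpha])_{2\le|\alpha|\le d}$ for a random vector $v$. We have proved

$$Q\big(\sigma(F),\mathrm{mom}(R_w(x))\big)=0,\qquad R_w(x)=E[w(x,x')S(x-x')\mid x]. \tag{9}$$

On replacing $w$ by $tw$, the left side becomes a polynomial in $t$. Hence (9) holds for every admissible $w$.

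*Step 3: the rank moments are free.* We show that the closure of the linear space $\{R_w\}$ in $L^d(F)$ contains every bounded vector field $g$ with

$$E\big[g^{(k)}(x)\mid x^{(l)},\,l\ne k\big]=0,\qquad k=1,\dots,p. \tag{10}$$

Let $T\in L^{d/(d-1)}(F)$ satisfy $E[T(x)^TR_w(x)]=0$ for all admissible $w$. The distribution of $(x,x')$, the function $w$ and $\|x-x'\|$ are all invariant under the $2^p$ exchanges of coordinates. Take $w$ to be the sign of the sum of $T(x)^T(x-x')$ over these exchanges. It follows that this sum vanishes almost surely.

With $x=z+\ell$ and $x'=z-\ell$, this reads

$$\sum_{\Lambda}(\Lambda\ell)^T\,T(z+\Lambda\ell)=0\quad\text{for Lebesgue almost all }(z,\ell),$$

where $\Lambda$ runs over the diagonal matrices with entries $\pm1$. The density of $F$ is positive and continuous, so $T$ is locally integrable. Every mollification $\widetilde T$ of $T$ then satisfies this equation for all $(z,\ell)$.

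Taking $\ell$ along the $k$-th axis gives $\widetilde T^{(k)}(z+\ell)=\widetilde T^{(k)}(z-\ell)$. Thus $T^{(k)}$ does not depend on $x^{(k)}$, and $E[T^Tg]=0$ whenever (10) holds. The claim follows from the Hahn–Banach theorem.

Let $v$ be any bounded random $p$-vector with mean zero. Choose a bounded measurable $\gamma$ that maps the uniform distribution on $[0,1)$ to the distribution of $v$. With the marginal distribution functions $F_k$, put

$$g(x)=\gamma\Big(\sum_kF_k(x^{(k)})\ \bmod 1\Big).$$

The argument of $\gamma$ is uniform conditionally on any $p-1$ components. Hence (10) holds and $g(x)\sim v$. Moments up to order $d$ are continuous on $L^d$, so (9) gives $Q(\sigma(F),\mathrm{mom}(v))=0$.

The vectors $\mathrm{mom}(v)$ form a convex set that contains $0$. If its interior were empty, some nonzero polynomial $P$ with terms of degrees $2,\dots,d$ only would have $E[P(v)]=0$ for all these $v$. Distributions on the two points $tu$ and $-u$ would give $P(tu)=-tP(-u)$ for all $t>0$ and all $u$, which forces $P=0$. The interior is therefore nonempty, and

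$$Q(\sigma(F),\varrho)=0\quad\text{for all }\varrho\in\mathbb R^N. \tag{11}$$

*Step 4: the even sign moments are free.* Suppose that $F$ has independent components and that its first component has a density. Then $x_1\ne x_2$ almost surely. Adding spherical normal noise with variance tending to zero shows that (11) holds for this $F$ too.

Choose positive $c_2,\dots,c_p$ whose squares are linearly independent over the rationals. For $k\ge2$, let $x^{(k)}$ be uniform on $\{0,c_k,\dots,dc_k\}$. Let $x^{(1)}$ have density $\phi+\eta$, where $\phi$ is the standard normal density and $\eta$ is a small continuous function with compact support and integral zero. Then $\sigma(F)\in\mathcal S$ is a quadratic function of $\eta$. We show that its derivative at $\eta=0$ is onto the direction space of $\mathcal S$.

A nonconstant linear functional on $\mathcal S$ has the form $E[P(S(z))]$ with $z=x_1-x_2$. Here $P$ is homogeneous of degree $d$, even in each variable, and not a multiple of $\|z\|^d$. Put $y_k=(z^{(k)})^2$ and cancel common factors to get

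$$P(S(z))=\frac{P_0(y_1,\dots,y_p)}{(y_1+\dots+y_p)^e},\qquad1\le e\le d/2,$$

where $P_0$ is homogeneous of degree $e$ and not divisible by $y_1+\dots+y_p$. The polynomial $P_0(-y_2-\dots-y_p,y_2,\dots,y_p)$ is nonzero and has degree less than $d$. It is therefore nonzero at some point with $y_k\in\{c_k^2,4c_k^2,\dots,d^2c_k^2\}$ for $k\ge2$. Every such point has positive probability.

The bounded even function $a(t)=E[P(S(z))\mid z^{(1)}=t]$ is a finite sum of rational functions of $t^2$, one for each value of $(y_2,\dots,y_p)$. Their possible poles $-(y_2+\dots+y_p)$ are distinct, and at least one of them is an actual pole. Hence $a$ is not constant. Neither is $a*\phi$, because convolution with $\phi$ is injective on bounded functions.

The derivative of $E[P(S(z))]$ in the direction $\eta$ is $2\int(a*\phi)\,\eta$, which is thus nonzero for some $\eta$. This proves surjectivity. By the inverse function theorem on a finite-dimensional space of functions $\eta$, the vectors $\sigma(F)$ cover an open subset of $\mathcal S$. Now (11) shows that $Q=0$ on $\mathcal S\times\mathbb R^N$.

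*Step 5: interior points.* Fix $F_0\in\mathcal F$. Let $\mathcal H$ be a finite list of positive continuous densities that includes the marginals of $F_0$, and let each marginal range over the mixtures of $\mathcal H$. Then $(\sigma,\rho)$ is a polynomial map $\Psi_{\mathcal H}$ of the free mixing weights.

The polynomials on $\mathcal S\times\mathbb R^N$ that vanish on the image of $\Psi_{\mathcal H}$ form a prime ideal, which decreases as $\mathcal H$ grows. Chains of prime ideals in a polynomial ring have bounded length, so we can choose $\mathcal H$ such that no larger list changes the ideal. Its elements then vanish on all of $\mathcal M$, and the ideal is zero by Steps 1–4.

The coordinates of $\Psi_{\mathcal H}$ in $\mathcal S\times\mathbb R^N$ are therefore algebraically independent. By the Jacobian criterion, the derivative of $\Psi_{\mathcal H}$ is surjective on a dense open set of weights. Such weights are mapped to interior points of $\mathcal M$, and they can be taken arbitrarily close to the weights that represent $F_0$. ∎

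**PROOF OF COROLLARY 2.** An analytic function that vanishes on a nonempty open subset of a connected domain vanishes identically. This and Theorem 3 give (i).

For (ii), let $F\in\mathcal F$ be such that $\rho(F)$ is an interior point of $\rho(\mathcal F)$. If the orthogonal matrix $O$ is close to $I_p$, the rank moments of $Ox$ are close to $\rho(F)$ and so belong to $\rho(\mathcal F)$. Hence $OC(x)O^T=C(Ox)$ is diagonal for all such $O$, which forces $C(x)\propto I_p$.

By Theorem 3 these interior points are dense in $\rho(\mathcal F)$, and the continuity of $H$ gives the result on $\mathcal F$. Every nonsingular normal distribution is an orthogonal image of a member of $\mathcal F$. ∎

**PROOF OF THEOREM 4.** First let $b$ have independent Bernoulli($q$) components with $q=1/3$, and let $b'$ be an independent copy. The $j$-th coordinate of the rank $r$ of $b$ is

$$r^{(j)}=(b^{(j)}-q)\,g_j,\qquad g_j=E\Big[\Big(1+\sum_{l\ne j}(b^{(l)}-b'^{(l)})^2\Big)^{-1/2}\,\Big|\,b\Big],$$

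and $g_j$ does not depend on $b^{(j)}$. Put $K=\sum_{l\ge3}(b^{(l)}-b'^{(l)})^2$. Changing $b^{(2)}$ from $0$ to $1$ changes $g_1$ by

$$\Delta=(1-2q)\,E\big[(2+K)^{-1/2}-(1+K)^{-1/2}\mid b^{(3)},\dots,b^{(p)}\big]\ne0 .$$

Changing $b^{(1)}$ has the same effect on $g_2$. Conditioning on $b^{(3)},\dots,b^{(p)}$ therefore gives

$$E[r^{(1)}r^{(2)}]=q^2(1-q)^2E[\Delta^2]>0 . \tag{12}$$

Next let $x=b+\tau z$, where $z$ is standard normal and independent of $b$. As $\tau\to0$,

$$S(x_1-x_2)\to S(b_1-b_2)+1\{b_1=b_2\}\,S(z_1-z_2).$$

The rank of $z$ has mean zero and uncorrelated coordinates, so the $(1,2)$ entry of (3) at $V=I_p$ converges to (12). Fix $\tau>0$ for which this entry is positive.

Let $F_\varepsilon$ have independent components with the common distribution

$$(1-\varepsilon)N(0,1)+\varepsilon(1-q)N(0,\tau^2)+\varepsilon qN(1,\tau^2).$$

The entry $M_{F_\varepsilon}(I_p)_{12}$ is a polynomial in $\varepsilon$ that is nonzero at $\varepsilon=1$. It is thus nonzero for all sufficiently small $\varepsilon>0$.

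Let $B$ be the matrix with zero diagonal and all other entries equal to one. By exchangeability, one rank step at $F_\varepsilon$ maps $I_p+tB$ to $I_p+f_\varepsilon(t)B$, where

$$f_\varepsilon(t)=\frac{M_{F_\varepsilon}(I_p+tB)_{12}}{M_{F_\varepsilon}(I_p+tB)_{11}} .$$

The kernel in (3) and its first two derivatives in $t$ are uniformly bounded near $t=0$. Also, $F_\varepsilon\to F_0$ in total variation. Hence $f_\varepsilon\to f_0$ and $f'_\varepsilon\to f'_0$ uniformly near zero.

At the normal distribution $F_0$, write $u=S(x_1-x_2)$. Rotational symmetry gives $E[S(x_1-x_3)\mid u]=\lambda u$ with $\lambda=E\|R_{F_0}(x)\|^2>0$. Therefore $M_{F_0}(I_p)=\lambda I_p/p$, and

$$\frac{d}{dt}M_{F_0}(I_p+tB)\Big|_{t=0}=\lambda E[(u^TBu)\,uu^T]=\frac{2\lambda}{p(p+2)}\,B .$$

So $f_0(0)=0$ and $f_0'(0)=2/(p+2)$, which is the contraction factor found by Taskinen et al. (2010). We can now choose $t_*>0$, and then $\varepsilon>0$, such that

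$$0<f'_\varepsilon<3/4\ \text{ on }[-t_*,t_*]\qquad\text{and}\qquad0<|f_\varepsilon(0)|<t_*/4 .$$

Take $F=F_\varepsilon$. By (1) and exchangeability, a shape functional that is diagonal at $F$ equals $I_p$ there. This proves (ii), because $M_F(I_p)$ is not diagonal.

For (i), we have $V_k=I_p+t_kB$ with $t_0=0$ and $t_k=f_\varepsilon(t_{k-1})$. The map $f_\varepsilon$ is a strictly increasing contraction of $[-t_*,t_*]$ into itself, and $t_1\ne0$. Hence $t_k$ moves strictly monotonically away from zero and converges to a nonzero limit. ∎
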